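# Optimal Queue Length Decay over All File Placements in Coded Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ servers holding files that are each coded into $L$ pieces, any $k$ of which recover the file. Requests are Poisson, service times are exponential, and each request is sent on arrival to $k$ of its $L$ servers. The integers $1\le k<L$ and the load $\lambda<1$ are fixed. With uniform placement and Batch Sampling, the mean field queue length tail is known to be doubly exponential with base $L-k+1$. We determine the best base over all placements and all non-anticipating routing policies. It is $\beta=\theta^L$, where $\theta>1$ solves $\theta^{-k}+\theta^{-k-1}+\dots+\theta^{-L}=1$. The smallest achievable steady-state probability that a queue has length at least $m\ge1$ is $\exp(-\Theta(\beta^m))$, as long as $\beta^m$ is at most a small multiple of $\log n$. The smallest achievable longest queue is $\log\log n/\log\beta+O(1)$. When $L$ divides $n$, both are attained by storing one piece in each of $L$ racks and breaking ties in a fixed rack order. As $k\to\infty$ with $L/k$ fixed, $\beta\sim(k/\log k)^{L/k}$.

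**AMS subject classifications:** 60K25, 60C05, 68M20, 90B22.

**Keywords:** Cloud storage systems, MDS coding, Batch Sampling, file placement, Always-Go-Left, longest queue, pinning lemma.

## 1. Introduction

A Maximum Distance Separable (MDS) code with parameters $(L,k)$ turns a file into $L$ pieces, any $k$ of which determine it. If the pieces are kept on different servers, a dispatcher can use this freedom to balance load. Under Batch Sampling it sends a request to the $k$ least loaded of the $L$ servers that hold the file.

This scheme was analyzed by Li, Ramamoorthy and Srikant [8], Budhiraja and Friedlander [3], and Friedlander [4]. In these works the servers holding the requested file form a uniformly random $L$-set. Write $d=L-k+1$. By Theorem 2.2 of [4], the mean field proportion $\bar u_m$ of queues with at least $m$ jobs satisfies
$$\lambda^{\frac{d^m-1}{d-1}}\le \bar u_m\le \lambda^{\frac{(L/k)^m-1}{L/k-1}},$$
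and it is observed there that $d$ is the correct base for large $m$.

Since $d$ is the minimum distance of the code, the lower bound looks like a limitation of the code. But the operator of a storage system also chooses where the pieces are kept. We therefore ask: *for a given $(L,k)$ MDS code, how fast can the tail decay when both placement and routing are free?*

For fixed $k<L$ and $\lambda<1$, we show that the optimal base is an algebraic number $\beta>d$. At a fixed storage overhead $L/k$, the base $d$ is linear in $k$, whereas $\beta\sim(k/\log k)^{L/k}$. Thus $\beta=d^{L/k+o(1)}$, which combines the two constants in the display above. The optimum is attained by a simple variant of Batch Sampling. Most of the work lies in the converse. It covers arbitrary correlations between the locations of the pieces, arbitrary file popularities, and dispatchers that see the whole history of the system.

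Section 2 describes the model and states the results. Lemma 2.1 estimates $\beta$, Theorem 2.2 shows that $\beta$ is attained, and Theorem 2.3 shows that it cannot be exceeded. They are proved in Sections 3, 4 and 5.

### 1.1 Related Work

The closest work concerns replication, that is, $k=1$. The idea of splitting the servers into groups and breaking ties in a fixed order is Vöcking's Always-Go-Left rule [14]. For balls and bins with $L$ choices, he showed that it gives maximum load $\log\log n/(L\log\phi_L)+O(1)$, where $\phi_L$ is the growth rate of the Fibonacci numbers of order $L$. He also showed that no joint distribution of the choices does better. Mitzenmacher and Vöcking [10] studied the queueing version through its fluid limit. For $k=1$ our $\theta$ equals $\phi_L$.

For $k>1$, Park [12] found the maximum load $\log\log n/\log d+O(1)$ in the balls and bins model with uniform choices and fixed $L,k$. We know of no earlier determination of the optimum over placements when $k>1$. Any $d$ servers of a request must receive at least one job between them, which gives a reduction to Vöcking's lower bound. That reduction only limits the base to $\phi_d^d$, which is exponential in $d$. For the $(14,10)$ code, $d=5$ and $\phi_d^d\approx29.4$, while $\beta\approx6.68$.

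The longest queue in the supermarket model was determined by Luczak and McDiarmid [9]. Allocation with correlated choices is studied in [5, 7]. Both of our proofs use layered induction, which goes back to Azar, Broder, Karlin and Upfal [1]. The converse also uses a hypergraph form of the pinning lemma of Montanari [11] and Raghavendra and Tan [13]. Its use under a large-degree hypothesis follows Brandão and Harrow [2], and the sampling step in its proof is borrowed from Katz and Trevisan [6].

### 1.2 Notation

Throughout, $1\le k<L$ and $\lambda\in(0,1)$ are fixed, and $d=L-k+1\ge2$. The letters $c,C$ denote positive constants that depend only on $L,k,\lambda$ and may change from line to line. Logarithms are natural. We write $a_+=\max(a,0)$, $a\wedge b=\min(a,b)$ and $\|Y\|=(\mathbb EY^2)^{1/2}$. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

## 2. Model and Results

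There are $n$ servers, each with an unbounded FIFO queue. Each server has a Poisson clock of rate $k$, and a ring of the clock completes a job if one is present. Requests arrive as a Poisson process of rate $n\lambda$.

A *placement* is a probability distribution $\mu$ on ordered $L$-tuples of distinct servers. Each request carries an independent sample from $\mu$, which lists the locations of the pieces of its file. Any collection of files, with any popularities, defines such a $\mu$.

A *policy* sends one job to each of $k$ servers in the tuple, at the moment the request arrives. Jobs are not moved or cancelled. The choice may depend on the initial state, on auxiliary randomness, and on all requests and rings up to the present. The requests, the clocks, and the pair formed by the initial state and the auxiliary randomness are mutually independent. The model of [4] is the case of uniform $\mu$ with Batch Sampling.

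Let $Q_x(s)$ be the length of queue $x$ at time $s$, and set
$$u^n_m(s)=\frac1n\sum_x 1\{Q_x(s)\ge m\}.$$
The system is *in steady state* if $Q$ is a stationary process, and we then often omit $s$. A job *joins at position $j$* if it raises a queue length from $j-1$ to $j$. In steady state, the expected numbers of steps from $j-1$ to $j$ and from $j$ to $j-1$ agree for each queue. Summing over queues and over $j\ge m\ge1$ gives
$$\mathbb E\,\#\{\text{jobs joining at position}\ge m\text{ during }[0,S]\}=kSn\,\mathbb Eu^n_m. \tag{2.1}$$

When $L$ divides $n$, the *ordered scheme* is defined as follows. The servers are split into racks $R_0,\dots,R_{L-1}$ of equal size. The placement picks one uniform server from each rack, independently. A request goes to the $k$ shortest of its $L$ queues, with ties resolved in favor of the lower rack index.

Define $\theta\in(1,2)$ and $\beta$ by
$$\sum_{j=k}^L\theta^{-j}=1,\qquad \beta=\theta^L. \tag{2.2}$$

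**Lemma 2.1.** *We have $d<d^{2L/(L+k)}\le\beta\le d^{L/k}$. If $k\to\infty$ with $L/k>1$ fixed, then $\beta\sim(k/\log k)^{L/k}$.*

The proof is in Section 3. Some values are listed below.

| $(L,k)$ | $(3,2)$ | $(4,2)$ | $(6,3)$ | $(14,10)$ |
|---|---|---|---|---|
| $d$ | 2 | 3 | 4 | 5 |
| $\beta$ | 2.32 | 4.61 | 6.92 | 6.68 |

**Theorem 2.2.** *Let $L$ divide $n$. Under the ordered scheme, $Q$ has a unique invariant distribution. There are constants $c,C$ such that in steady state:*

*i) $\mathbb Eu^n_m\le\exp(-c\beta^m)$ for all $m\ge1$ with $\beta^m\le\log n$.*

*ii) $\displaystyle \mathbb P\Big(\max_xQ_x\le\frac{\log\log n}{\log\beta}+C\Big)\to1$ as $n\to\infty$.*

This is proved in Section 4. Our main result shows that both bounds are optimal, apart from the values of the constants.

**Theorem 2.3.** *There are constants $c,C$ such that the following hold for every $n\ge L$, every placement and every policy.*

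*i) If the system is in steady state, then $\mathbb Eu^n_m\ge\exp(-C\beta^m)$ for all $m\ge1$ with $\beta^m\le c\log n$.*

*ii) For every initial distribution and every time $s\ge L$,*
$$\mathbb P\Big(\max_xQ_x(s)\ge\frac{\log\log n}{\log\beta}-C\Big)\ge1-Cn^{-1/4}.$$

The proof is in Section 5. In particular, the steady-state longest queue of the ordered scheme is $\log\log n/\log\beta+O(1)$ with high probability. No other placement or policy improves on it by more than an additive constant.

## 3. Proof of Lemma 2.1

By (2.2) and the inequality of arithmetic and geometric means,
$$d\,\theta^{-(L+k)/2}\le1\le d\,\theta^{-k}.$$
This gives the bounds on $\beta$.

Now fix $L/k$ and put $y=k\log\theta$. By these bounds $y$ has order $\log k$, so $\theta^{-d}\to0$ and $1-\theta^{-1}\sim y/k$. Summing the series in (2.2) gives $\theta^k(1-\theta^{-1})=1-\theta^{-d}$, and hence $ye^y\sim k$. Therefore $y\sim\log k$ and $e^y\sim k/\log k$. Finally, $\beta=(e^y)^{L/k}$. ∎

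## 4. Proof of Theorem 2.2

Let $\mathcal A$ be the generator of $Q$. For $1<z<1/\lambda$, put $\Phi_z=n^{-1}\sum_xz^{Q_x}$. Each server is sampled at rate $\lambda L$. The sum of $z^{Q_x}$ over the $k$ chosen servers is at most $k/L$ times the sum over the $L$ sampled servers. Hence
$$\mathcal A\Phi_z\le\lambda k(z-1)\Phi_z-k(1-z^{-1})(\Phi_z-1)=-k(1-z^{-1})\big[(1-\lambda z)\Phi_z-1\big]. \tag{4.1}$$
The empty state can be reached from every state. The Foster–Lyapunov criterion therefore gives a unique invariant distribution, under which $\mathbb E\Phi_z\le(1-\lambda z)^{-1}$.

For the rest of this section the system is in steady state, and
$$z=\lambda^{-1/3},\qquad \varphi=(1-\lambda z)^{-1},\qquad\gamma=k(1-z^{-1})/\varphi .$$
Since $z^2<1/\lambda$, we also have $\mathbb E\Phi_{z^2}\le C$.

**Lemma 4.1.** *Let $Y=n^{-1}\sum_x\psi_x(Q_x)$, where $0\le\psi_x(j)\le Lz^j$. Suppose that $\mathcal AY\le-\gamma(Y-y)+F$ for a number $y\ge0$ and a function $F\ge0$ of the state. Then*
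$$\|(Y-y)_+\|\le\|F\|/\gamma+C/\sqrt n .$$

*Proof.* For real $a,h$ we have $(a+h)_+^2-a_+^2\le2a_+h+h^2$. A transition changes at most $L$ queues, and each queue is involved in transitions at rate at most $k+L$. So the sum over transitions of the rate times the squared jump of $Y$ is at most $C\Phi_{z^2}/n$.

The total jump rate is bounded and $(Y-y)_+^2$ is integrable. Thus
$$0=\mathbb E\,\mathcal A\big[(Y-y)_+^2\big]\le-2\gamma\|(Y-y)_+\|^2+2\|(Y-y)_+\|\,\|F\|+C/n .$$
Solving this quadratic inequality proves the lemma. ∎

**Lemma 4.2.** *There is an integer $m_0\ge1$, independent of $n$, such that for all $m\ge m_0$,*
$$\|u^n_m\|\le\exp(-\beta^{m-m_0})+C^m/\sqrt n .$$

*Proof.* Give a server $x\in R_i$ the *height* $LQ_x+i$. The ordered scheme chooses the $k$ sampled servers of smallest height. For $t=Lm+i$ with $0\le i<L$, define
$$U_t=\frac Ln\sum_{x\in R_i}1\{Q_x\ge m\},\qquad Y_t=\frac Ln\sum_{x\in R_i}z^{Q_x-m}1\{Q_x\ge m\}.$$
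Then $U_t\le Y_t\le Lz^{-m}\Phi_z$.

Let $m\ge1$. Departures contribute at most $-\gamma Y_t$ to $\mathcal AY_t$. A job sent to $x\in R_i$ changes $Y_t$ only if $x$ has height at least $t-L$, and then adds at most $(L/n)z^{Q_x-m+1}$.

Such a server is chosen only if at least $L-k$ of the other sampled servers have height greater than $t-L$. These $L-1$ events are independent and have probabilities $U_{t-1},\dots,U_{t-L+1}$. Let $\Pi_t$ be the probability that at least $L-k$ of them occur. Then
$$\mathcal AY_t\le-\gamma Y_t+LY_{t-L}\Pi_t. \tag{4.2}$$

Put $\Gamma=1+L2^L/\gamma$. Choose $m_0\ge1$ with $Lz^{-m_0}\varphi\le\Gamma^{-1}e^{-\beta}$, and let $t_0=Lm_0$. For $t\ge t_0$ set
$$y_t=\Gamma^{-1}\exp(-\theta^{t-t_0}),\qquad E_t=(Y_t-y_t)_+ .$$
For $t_0\le t<t_0+L$ we have $E_t\le L(\Phi_z-\varphi)_+$. So $\|E_t\|\le C/\sqrt n$ for these $t$, by (4.1) and Lemma 4.1.

Now let $t\ge t_0+L$. The probability $\Pi_t$ is nondecreasing and 1-Lipschitz in each of its $L-1$ parameters. Since $(y_t)$ is decreasing, a union bound gives
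$$\Pi_t\le2^L\prod_{j=k}^{L-1}y_{t-j}+\sum_{j=1}^{L-1}E_{t-j}.$$
By (2.2) and $d\ge2$,
$$\prod_{j=k}^Ly_{t-j}=\Gamma^{1-d}y_t\le y_t/\Gamma .$$
Also $Y_{t-L}\Pi_t\le E_{t-L}+y_{t-L}\Pi_t$. Substituting into (4.2), we obtain
$$\mathcal AY_t\le-\gamma(Y_t-y_t)+L\sum_{j=1}^LE_{t-j}.$$
Lemma 4.1 and induction give $\|E_t\|\le C^t/\sqrt n$. The claim follows because $u^n_m$ is the average of $U_{Lm},\dots,U_{Lm+L-1}$. ∎

*Proof of Theorem 2.2.* If $\beta^m\le\log n$, then $n^{-1/2}\le\exp(-\beta^m/2)$. Lemma 4.2 therefore gives (i) for all $m$ above a constant. For the remaining $m\ge1$, use $\mathbb Eu^n_m\le\mathbb Eu^n_1=\lambda$, which follows from (2.1), and decrease $c$.

For (ii), let $n$ be large and let $m$ be the least integer with $\beta^{m-m_0}\ge\log n$. By Lemma 4.2, $n\|u^n_m\|^2\le(\log n)^C$.

A job can join at position at least $j+1$ only if at least $d\ge2$ sampled queues have length at least $j$. Such jobs therefore arrive at rate at most $Cn(u^n_j)^2$. Taking $j=m$ and using (2.1), we get $n\mathbb Eu^n_{m+1}\le(\log n)^C$.

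Let $S=\log^2n$. By (2.1) again,
$$\mathbb E\sup_{s\le S}nu^n_{m+1}(s)\le(1+kS)\,n\mathbb Eu^n_{m+1}\le(\log n)^C.$$
So with high probability $nu^n_{m+1}\le n^{1/4}$ throughout $[0,S]$. While this holds, jobs join at position at least $m+2$ at rate at most $Cn^{-1/2}$. Hence, with high probability, no job does so during $[0,S]$.

On this event, a queue with $Q_x(S)\ge m+2$ had length at least $m+2$ throughout $[0,S]$ and received no job. Its initial length thus exceeds the number $D_x$ of rings of its clock. Since $D_x$ is Poisson with mean $kS$ and independent of $Q(0)$,
$$\sum_x\mathbb P(Q_x(0)\ge D_x)\le\sum_x\mathbb Ez^{Q_x(0)}\,\mathbb Ez^{-D_x}\le n\varphi\, e^{-kS(1-1/z)}\to0 .$$
So $\max_xQ_x(S)\le m+1$ with high probability, which proves (ii). ∎

## 5. Proof of Theorem 2.3

We first study a model without departures. If no two vertices occur together too often, conditioning on a small amount of information makes the loads seen by a request nearly independent. A counting argument then forces the recurrence behind (2.2), whatever the policy does. Vertices that do occur together often are merged, and the argument is restarted. There are at most $L-1$ mergers. To accommodate them, we allow a vertex to stand for several servers.

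An *allocation system of order $r\le L$ and size $N$* consists of the following data.

- Disjoint sets $V_1,\dots,V_r$, each with at most $N$ vertices, and positive integers $g_1,\dots,g_r$ with sum $L$. We write $V=\bigcup_iV_i$.
- Weights $w(e)\ge0$ on the *edges* $e=(e_1,\dots,e_r)\in V_1\times\dots\times V_r$, such that the edges containing any one vertex have total weight at most 1. In particular the total weight is at most $N$.
- Independent Poisson streams of requests, of rate $w(e)$ for each edge $e$. They are adapted to a filtration $(\mathcal G_s)$, and their increments after time $s$ are independent of $\mathcal G_s$.
- Adapted *loads* on the vertices, initially zero. A request for $e$ adds $k_i$ to the load of $e_i$, for some integers $0\le k_i\le g_i$ with $\sum_ik_i=k$. Loads do not change otherwise.

The *load of an edge* is the sum of the loads of its vertices. The *codegree* of two distinct vertices is the total weight of the edges containing both. An edge is *$\varepsilon$-spread* if every pair of its vertices has codegree at most $\varepsilon^{2L}$.

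**Lemma 5.1.** *Let $\varepsilon\in(0,1)$, and let $H$ be the set of $\varepsilon$-spread edges of an allocation system. Let $(X_v)_{v\in V}$ be any random variables with values in $\{0,\dots,t\}$, where $t\ge1$, and let $Y$ take finitely many values. There is a deterministic set $Z\subset V$ with $|Z|\le\varepsilon LN$ such that*
$$\sum_{e\in H}w(e)\,\mathbb E\Delta_e\le LN\sqrt{t\varepsilon}.$$
*Here $\Delta_e$ is the total variation distance between the conditional law of $(X_v)_{v\in e}$ given $(X_Z,Y)$ and the product of its marginals.*

*Proof.* Each $X_v$ has entropy at most $\log(t+1)\le t$. Choose $Z$ to minimize
$$\sum_v\mathsf H(X_v\mid X_Z,Y)+t|Z|/\varepsilon .$$
Comparison with the empty set gives $|Z|\le\varepsilon|V|\le\varepsilon LN$.

For $Z'\subset V$ put $J_v=\mathsf I(X_v;X_{Z'}\mid X_Z,Y)\le t$. Comparison with $Z\cup Z'$ gives $\sum_vJ_v\le t|Z'|/\varepsilon$. Now let $Z'$ contain each vertex independently with probability $\rho=\varepsilon^2$, and write $\mathbf E$ for the average over $Z'$. Then $\sum_v\mathbf EJ_v\le t\varepsilon LN$.

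Define
$$S_v=\rho^{1-r}\sum_{e\in H,\ e\ni v}w(e)\,1\{e\setminus v\subset Z'\}.$$
Its mean is at most 1. Two of its terms are independent unless their edges share a vertex other than $v$. Its variance is therefore at most $\rho^{1-r}(r-1)\varepsilon^{2L}\le L\varepsilon^2$.

Put $I_{v,e}=\mathsf I(X_v;X_{e\setminus v}\mid X_Z,Y)$. If $e\setminus v\subset Z'$, then $I_{v,e}\le J_v$. Hence
$$\sum_{e\in H,\ e\ni v}w(e)I_{v,e}\le\mathbf E[S_vJ_v]\le\mathbf EJ_v+t\,\mathbf E(S_v-1)_+\le\mathbf EJ_v+t\varepsilon\sqrt L .$$
By Pinsker's inequality and the chain rule, $2\mathbb E\Delta_e^2\le\sum_{v\in e}I_{v,e}$. Summing the last display over $v$ gives
$$\sum_{e\in H}w(e)\mathbb E\Delta_e^2\le\tfrac12(1+\sqrt L)\,t\varepsilon LN\le L^2t\varepsilon N .$$
The Cauchy–Schwarz inequality and $w(H)\le N$ finish the proof. ∎

We next fix some parameters. Let $a\ge1$. For integers $t\ge0$ put
$$\tau_t=2^{-t-1},\qquad\delta_t=e^{-a}2^{-t-3},\qquad\eta_t=\frac{\delta_t}{L(t+1)},\qquad b_t=\sum_{0\le l<t}\log\frac1{\eta_l}.$$
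Set $\alpha_t=0$ for $t\le0$, and define recursively
$$p_t=\exp\Big(-\sum_{j=k}^L\alpha_{t+1-j}-Lb_t\Big),\qquad e^{-\alpha_{t+1}}=\frac{p_t\tau_t\delta_t}{8L^2}. \tag{5.1}$$
Thus $\alpha_{t+1}=\sum_{j=k}^L\alpha_{t+1-j}+f_t$, where $f_t$ is positive, increasing, and at most $Ca(t+1)^2$. By induction $(\alpha_t)$ is nondecreasing. By (2.2),
$$\alpha_{t+1}\theta^{-t-1}\le\max_{l\le t}\alpha_l\theta^{-l}+f_t\theta^{-t-1}.$$
The last terms have sum at most $Ca$, so $\alpha_t+b_t\le Ca\theta^t$.

We may therefore fix $D\ge1$, depending only on $L$ and $k$, so that the numbers
$$\varepsilon_t=\exp(-Da\theta^t)$$
satisfy, for all $a\ge1$ and $t\ge0$,
$$L\sum_{l\ge t}(l+1)\varepsilon_l\le\tau_t\sqrt{\varepsilon_t}/64, \tag{5.2}$$
$$(L\sqrt t+2)\sqrt{\varepsilon_t}\le\tfrac12\delta_te^{-L(\alpha_t+b_t)}\le\tfrac12\delta_tp_t. \tag{5.3}$$
To see (5.2), divide its left side by $\tau_t\sqrt{\varepsilon_t}$. The result is at most $L\sum_{l\ge0}(l+1)2^{l+1}e^{-D\theta^l/2}$, which tends to zero as $D\to\infty$. The second inequality in (5.3) holds because $(\alpha_t)$ is nondecreasing.

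Given an integer $T\ge0$, let $H_0$ be the set of all edges. For $1\le t\le T$, let $H_t$ be the set of $\varepsilon_t$-spread edges. These sets decrease with $t$. Let $\sigma(e)$ be the largest $t\le T$ with $e\in H_t$.

**Lemma 5.2.** *Suppose that the total weight is at least $Ne^{-a}$ and that $\varepsilon_T\ge N^{-1/2}$. With probability at least $1-e^{-\sqrt N}$, there is a $t\in\{0,\dots,T\}$ such that*
$$w\{e:\ \sigma(e)=t,\ e\text{ has load at least }t\text{ at time }1\}\ge N\varepsilon_t. \tag{5.4}$$

*Proof.* Suppose that the event that (5.4) fails for every $t$ has probability greater than $e^{-\sqrt N}$. Let $\mathbb P'$ be $\mathbb P$ conditioned on this event, so that $\mathbb P'\le e^{\sqrt N}\mathbb P$. We will show that for some $t$, the left side of (5.4) has $\mathbb P'$-expectation at least $N\varepsilon_t$. This is a contradiction.

*Step 1: conditioning.* Let $X_t(v)$ be the load of $v$ at time $1-2^{-t}$. We define random variables $\Xi_t$ by backward induction, starting from a constant $\Xi_{T+1}$. For $t=T,\dots,1$, apply Lemma 5.1 under $\mathbb P'$ to the variables $X_t(v)\wedge t$, with $\varepsilon=\varepsilon_t$ and $Y=\Xi_{t+1}$. This gives a set $Z_t$, and we put
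$$\Xi_t=\big((X_t(v)\wedge t)_{v\in Z_t},\ \Xi_{t+1}\big).$$
Let $\Xi_0=\Xi_1$. Then $\Xi_t$ takes at most $\exp(LN\sum_{l\ge t}l\varepsilon_l)$ values. Define
$$\pi_t(v,m)=\mathbb P'(X_t(v)\ge m\mid\Xi_t),\qquad\tilde\pi_t(v,m)=\mathbb P'(X_{t+1}(v)\ge m\mid\Xi_t).$$
For $t<T$ we have $\tilde\pi_t\ge\pi_t$ and $\pi_{t+1}=\mathbb E'[\tilde\pi_t\mid\Xi_{t+1}]$.

Suppose that a set $\mathcal B\subset H_t$ and thresholds $m_i(e)\in\{0,\dots,t\}$ are functions of $\Xi_t$, and that $\prod_i\pi_t(e_i,m_i(e))\ge p$ for all $e\in\mathcal B$. Lemma 5.1 gives
$$\mathbb E'w\{e\in\mathcal B:\ X_t(e_i)\ge m_i(e)\text{ for all }i\}\ge p\,\mathbb E'w(\mathcal B)-LN\sqrt{t\varepsilon_t}. \tag{5.5}$$
This is also true for $t=0$, when all thresholds vanish.

*Step 2: good edges.* Call $e$ *$t$-good* if there are integers $M_i\ge0$ with $\sum_iM_i=t$ and a bijective labeling
$$\ell:\{(i,m):1\le i\le r,\ 1\le m\le M_i\}\to\{1,\dots,t\},$$
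increasing in $m$ for each $i$, such that every labeled pair satisfies
$$\pi_t(e_i,m)\ge\exp(-\alpha_{\ell(i,m)}-b_t).$$
This property is determined by $\Xi_t$, and every edge is $0$-good. For each $t$-good edge, fix one choice of $(M,\ell)$ as a function of $\Xi_t$.

We attach thresholds to a $t$-good edge as follows. Consider the labeled pairs $(i,m)$ with $m>M_i-g_i$. There are at most $L$ of them. Discard the $k-1$ with the largest labels, or all of them if there are fewer than $k-1$. Let $h_i$ be the number discarded with first coordinate $i$. These are the pairs with the $h_i$ largest values of $m$. Put
$$m_i=\begin{cases}M_i-h_i,&h_i<g_i,\\0,&h_i=g_i.\end{cases}$$

If $m_i\ge1$, then $(i,m_i)$ is one of the remaining pairs. At most $L-k+1$ pairs remain, and their labels are distinct and at most $t+1-k$. Since $(\alpha_t)$ is nondecreasing and $\pi_t(v,0)=1$,
$$\prod_i\pi_t(e_i,m_i)\ge p_t. \tag{5.6}$$

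The thresholds also have the following property.

$(*)$ *If $e$ is requested when each $e_i$ has load at least $m_i$, then afterwards some $e_j$ has load at least $M_j+1$.*

Indeed, $\sum_ik_i=k>\sum_ih_i$, so $k_j\ge h_j+1$ for some $j$. Then $h_j<g_j$, and so $m_j+k_j\ge M_j+1$.

*Step 3: exceptional edges.* For $t<T$ define two sets.

- $\mathcal B_t$ consists of the $t$-good edges $e\in H_t$ with $\tilde\pi_t(e_j,M_j+1)<e^{-\alpha_{t+1}}$ for every $j$.
- $\mathcal C_t$ consists of the edges that contain a vertex $v$ with $\pi_{t+1}(v,m)<\eta_t\tilde\pi_t(v,m)$ for some $1\le m\le t+1$.

A $t$-good edge in $H_t\setminus(\mathcal B_t\cup\mathcal C_t)$ is $(t+1)$-good. To see this, take $j$ with $\tilde\pi_t(e_j,M_j+1)\ge e^{-\alpha_{t+1}}$ and give $(j,M_j+1)$ the label $t+1$. The required inequalities follow from $\pi_{t+1}\ge\eta_t\tilde\pi_t\ge\eta_t\pi_t$ and $e^{-b_{t+1}}=\eta_te^{-b_t}$.

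Markov's inequality, conditionally on $\Xi_{t+1}$, shows that $\pi_{t+1}(v,m)<\eta_t\tilde\pi_t(v,m)$ has $\mathbb P'$-probability at most $\eta_t$. Hence
$$\mathbb E'w(\mathcal C_t)\le NL(t+1)\eta_t=N\delta_t. \tag{5.7}$$

*Step 4: the weight of $\mathcal B_t$.* We claim that
$$\mathbb E'w(\mathcal B_t)\le N\delta_t. \tag{5.8}$$
The variable $\Xi_t$ depends on the future, so we first fix one of its values $\xi$ of positive $\mathbb P'$-probability and work under $\mathbb P$. The value $\xi$ determines a set $\mathcal B_t(\xi)$ and its thresholds. Let $\mathcal B^*(\xi)$ consist of those edges of $\mathcal B_t(\xi)$ with $X_t(e_i)\ge m_i$ for all $i$, and let $W(\xi)$ be its weight. Both are $\mathcal G_{1-2^{-t}}$-measurable.

During the next $\tau_t$ units of time, *accept* a request for an edge of $\mathcal B^*(\xi)$ if that edge is disjoint from all previously accepted edges. Let $\nu(\xi)$ be the number accepted.

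As long as fewer than $\tau_tW(\xi)/(4L)$ requests have been accepted, their edges cover at most $W(\xi)/2$ vertices. Each vertex blocks weight at most 1, so acceptances occur at rate at least $W(\xi)/2$. A Poisson variable of mean $y$ is below $y/2$ with probability at most $e^{-y/8}$. Hence, conditionally on $\mathcal G_{1-2^{-t}}$, the event $\nu(\xi)<\tau_tW(\xi)/(4L)$ has probability at most $e^{-\tau_tW(\xi)/16}$. It follows that
$$\mathbb P\Big(\nu(\xi)<\frac{\tau_t}{4L}\big(W(\xi)-N\sqrt{\varepsilon_t}\big)\Big)\le\exp\big(-N\tau_t\sqrt{\varepsilon_t}/16\big).$$

Take a union bound over $\xi$ and pass to $\mathbb P'$. By (5.2) and $\sqrt N\le N\varepsilon_t$, the $\mathbb P'$-probability that the displayed event occurs for some $\xi$ is at most
$$\exp\Big(\sqrt N+LN\sum_{l\ge t}l\varepsilon_l-\frac{N\tau_t\sqrt{\varepsilon_t}}{16}\Big)\le e^{-\sqrt N}\le\sqrt{\varepsilon_t}.$$
We may now substitute $\xi=\Xi_t$. Using $W\le N$, and then (5.5) and (5.6), we obtain
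$$\mathbb E'\nu(\Xi_t)\ge\frac{\tau_t}{4L}\Big(\mathbb E'W(\Xi_t)-2N\sqrt{\varepsilon_t}\Big)\ge\frac{\tau_t}{4L}\Big(p_t\,\mathbb E'w(\mathcal B_t)-N(L\sqrt t+2)\sqrt{\varepsilon_t}\Big). \tag{5.9}$$

For an upper bound, let $m(v)$ be the least $m$ with $\tilde\pi_t(v,m)<e^{-\alpha_{t+1}}$. This is a function of $\Xi_t$, so $\mathbb P'(X_{t+1}(v)\ge m(v))\le e^{-\alpha_{t+1}}$. By $(*)$ and the definition of $\mathcal B_t$, every accepted edge contains a vertex with $X_{t+1}(v)\ge m(v)$. The accepted edges are disjoint, so
$$\mathbb E'\nu(\Xi_t)\le LNe^{-\alpha_{t+1}}=\frac{\tau_t}{4L}\cdot\frac{Np_t\delta_t}2 .$$
Together with (5.9) and (5.3), this proves (5.8).

*Step 5: conclusion.* By Step 3, an edge $e$ that lies in none of the sets $\mathcal B_t,\mathcal C_t$ is $\sigma(e)$-good. We have $\sum_{t\ge0}\delta_t=e^{-a}/4$. By (5.7) and (5.8), such edges have expected weight at least $Ne^{-a}/2$.

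Hence, for some $t\le T$, the $t$-good edges with $\sigma(e)=t$ have expected weight at least $N\delta_t$. Apply (5.5) to them, with thresholds $M_i$ and $p=e^{-L(\alpha_t+b_t)}$. The $\mathbb P'$-expectation of the left side of (5.4) is then at least
$$N\delta_te^{-L(\alpha_t+b_t)}-LN\sqrt{t\varepsilon_t}\ge N\varepsilon_t,$$
by (5.3). This is the desired contradiction. ∎

**Lemma 5.3.** *Let $K_r=D(7L)^{r-1}$. Consider an allocation system of order $r$ and size $N$ with total weight at least $Ne^{-a}$, where $a\ge1$. Let $T\ge0$ be an integer with $K_ra\theta^T\le\frac12\log N$. With probability at least $1-re^{-\sqrt N}$, the edges with load at least $T$ at time $r$ have weight at least $N\exp(-K_ra\theta^T)$.*

*Proof.* We use induction on $r$. The hypothesis gives $\varepsilon_T\ge N^{-1/2}$, so Lemma 5.2 applies. If (5.4) holds with $t=T$, the conclusion holds. This settles $r=1$, because an edge then has no pairs of vertices and $\sigma\equiv T$.

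Let $r>1$, and suppose that (5.4) holds for some $t<T$. Take the least such $t$, and let $\mathcal E$ be the set of edges in (5.4). Each of them contains a pair of vertices with codegree greater than $\kappa=\varepsilon_{t+1}^{2L}$. For some $i<j$, at least a fraction $L^{-2}$ of the weight of $\mathcal E$ has such a pair in $V_i\times V_j$.

The pairs in $V_i\times V_j$ of codegree greater than $\kappa$ form a bipartite graph of maximum degree at most $1/\kappa$. By König's edge coloring theorem, this graph is a union of at most $1/\kappa$ matchings. So for one of these matchings $\mathcal M$, the set $\mathcal E'=\{e\in\mathcal E:(e_i,e_j)\in\mathcal M\}$ satisfies
$$w(\mathcal E')\ge N\varepsilon_t\kappa/L^2\ge Ne^{-a'},\qquad a'=7LDa\theta^t .$$
Here we used $\theta<2$.

Replace $V_i$ and $V_j$ by the single vertex class $\mathcal M$, with parameter $g_i+g_j$. Keep only the edges of $\mathcal E'$, and count only the loads produced by their requests after time 1. A pair in $\mathcal M$ receives whatever is sent to either of its members. All choices made here are $\mathcal G_1$-measurable. Conditionally on them, we have an allocation system of order $r-1$ and size $N$.

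Since $K_{r-1}a'\theta^{T-t}=K_ra\theta^T$, the induction hypothesis applies with $a'$ and $T-t$. With conditional probability at least $1-(r-1)e^{-\sqrt N}$, edges of $\mathcal E'$ of total weight at least $N\exp(-K_ra\theta^T)$ gain load at least $T-t$ by time $r$. They already had load at least $t$ at time 1. ∎

*Proof of Theorem 2.3.* We consider the time interval $[0,L]$. For (ii), shift time so that $s=L$, and regard the earlier history as part of the auxiliary randomness.

Let $N=2n$, and let $\mu_i$ be the $i$-th marginal of $\mu$. Form $V_i$ by taking $\lceil n\mu_i(x)\rceil$ copies of each server $x$, so that $|V_i|\le N$. For each $i$, a request independently picks a uniform copy in $V_i$ of its $i$-th server. If that server receives a job, the job is counted at this copy. Each copy is requested at rate at most 1.

Let $\mathcal G_0$ contain the initial state, the auxiliary randomness and the entire trajectories of the clocks. Let $\mathcal G_s$ also contain the requests and their copies up to time $s$. This defines an allocation system of order $L$ with all $g_i=1$. It remains one if we retain only a $\mathcal G_0$-measurable set of edges, count only their jobs, and condition on that set.

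Put $q=e^{-kL^2}$, $a=\log(4/(\lambda q))$ and $K=K_L$. Suppose that the retained edges come from tuples of total $\mu$-mass at least $q/2$. Their weight is then at least $n\lambda q/2=Ne^{-a}$. Let $m\ge1$ satisfy
$$Ka\beta^m\le\tfrac12\log N, \tag{5.10}$$
and apply Lemma 5.3 with $T=Lm$. An edge of load at least $Lm$ contains a vertex of load at least $m$, and each vertex lies in weight at most 1. So with conditional probability at least $1-Le^{-\sqrt N}$,
$$\text{at least }N\exp(-Ka\beta^m)\text{ copies in retained edges receive at least }m\text{ jobs in }[0,L]. \tag{5.11}$$

Call a server *quiet* if its clock does not ring in $[0,L]$. Servers are quiet independently, with probability $e^{-kL}$.

*Part (i).* Retain the edges whose servers are all quiet. The retained $\mu$-mass lies in $[0,1]$ and has mean $q$. It is therefore at least $q/2$ with probability at least $q/2$.

If $c$ is small enough, the condition $\beta^m\le c\log n$ implies both (5.10) and $Le^{-\sqrt N}\le\frac12$. The $m$-th job counted at a copy of a quiet server joins at position at least $m$. By (2.1) and (5.11),
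$$kLn\,\mathbb Eu^n_m\ge\frac q4\,N\exp(-Ka\beta^m),$$
which proves (i).

*Part (ii).* By increasing $C$, we may assume that $n$ is large. Let $\bar\mu(x)=\sum_i\mu_i(x)$, and call $x$ a *hub* if $\bar\mu(x)>n^{-1/4}$. There are at most $Ln^{1/4}$ hubs. Retain the edges in which every server is either quiet or a hub.

The retained $\mu$-mass has mean at least $q$. By the Efron–Stein inequality, its variance is at most
$$\sum_{x\text{ not a hub}}\bar\mu(x)^2\le Ln^{-1/4}.$$
So it is at least $q/2$ with probability at least $1-Cn^{-1/4}$. In addition, with probability at least $1-C/n$, no clock rings more than $\log n$ times in $[0,L]$.

Let $m$ be the largest integer satisfying (5.10). Then $m=\log\log n/\log\beta+O(1)$. By (5.11), with probability at least $1-Cn^{-1/4}$, at least $\sqrt N$ copies of quiet servers or hubs receive at least $m$ jobs each.

If one of these copies belongs to a quiet server $x$, then $Q_x(L)\ge m$. Otherwise they all belong to hubs, and some hub $x$ receives at least $n^{1/4}/L$ jobs. In that case $Q_x(L)\ge n^{1/4}/L-\log n\ge m$. This proves (ii). ∎
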